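# A Square-Root Law for Recovering the Missing Outputs of Low-Order Linear Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Low model order is routinely used to compensate for missing output samples. We determine, up to logarithmic factors, how many samples this requires for the worst input. Consider $P$ runs, of total length $N$, of a scalar linear time invariant system of order at most $n$, with an arbitrary known input and unknown initial conditions. With high probability, $\tilde O(\sqrt{nN}+nP)$ output samples, drawn from a distribution computed from the input, determine the whole response with an error proportional to the weighted noise. No stability, pole separation, or excitation condition is needed, and the response is found by a linearly convergent sequence of convex programs. For $n$ above a constant, a swept sine requires on the order of $\sqrt{nN}$ noisy samples, even with adaptive sampling. A typical random binary input requires only $\tilde O(nP)$. If each sample instead survives independently with probability $p$, the response is recovered, up to the noise and any fixed relative error, outside $\tilde O(n/p^2+nP/p)$ instants determined by the input.**

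***Index Terms*—Atomic norm, identification, missing data, sample complexity, unknown initial conditions.**

## I. INTRODUCTION

In many experiments the input is logged at every instant, while the output is costly to measure or is often lost. Yılmaz, Bekiroglu, Lagoa, and Sznaier [1] proposed a randomized atomic norm method for such data. It merges runs with unknown initial conditions and relies on low model order to fill the gaps. Their analysis concerns convergence to the optimum of a convex relaxation. It leaves open the question on which the approach rests: how many noisy output samples are needed before low order determines the others?

Counting parameters suggests about $n$ samples per run for a system of order $n$. We show that this count is essentially right for some inputs and far too small for others, and we find the worst case.

### A. Previous Work

Likelihood methods [2], nuclear norm minimization [3], and atomic norm minimization [1], [4] all accept incomplete records. Rank conditions for recovering a model from exact, irregularly measured data are given in [5]. Finite sample guarantees are available under random excitation, both for low-order models [6] and for structured models with missing observations [7]. We know of no earlier bound on the number of noisy output samples needed under an arbitrary input.

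More is known about sums of $n$ exponentials, that is, free responses. Nearly $n$ samples suffice under separation or incoherence conditions [8]–[10]. Undamped sums without separation were treated in [11] and [12], and the best sample bound reported in [13] is $\tilde O(n^2)$. Those algorithms also run in sublinear time, which we do not attempt. These results do not cover forced responses, whose Hankel matrices can have full rank.

This paper treats forced responses and establishes the following.

1. For every input, $\tilde O(\sqrt{nN}+nP)$ suitably drawn samples preserve, with high probability, all distances between responses of systems of order at most $n$. Convex programs then recover the response (Theorem 5).
2. Under uniformly random loss, the response can be recovered to any fixed relative accuracy, plus noise, outside a set whose size depends on $N$ only through logarithms (Theorem 8).
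3. For $n$ above a constant, a swept sine shows that the term $\sqrt{nN}$ in the first result and the term $n/p^2$ in the second are necessary (Theorem 10). Steps and typical random binary inputs need only $\tilde O(nP)$ samples (Proposition 9).

Several tools come from earlier work. Lemma 1 is Ostrovskii's reproducing filter [14, Prop. 2.1]. Such filters are fitted by convex optimization in [14] and [15] to denoise complete records of free responses. Sampling exponential sums according to their pointwise size appears in [16]. The chaining argument follows Rudelson and Vershynin [17], and the lower bound uses pulse compression [18]. The new elements are a set of atoms adapted to the input, the sampling distribution derived from it, and a globally convergent alternating scheme.

## II. PRELIMINARIES

### A. Notation

Signals are indexed by $t=0,\dots,N-1$, taken modulo $N$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_B$ is its restriction to a set $B$ of instants. For weights $w_t\ge0$ and real signals, $\langle x,z\rangle_w=\sum_t w_tx_tz_t$ and $\|x\|_w^2=\langle x,x\rangle_w$.

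The unit impulse at $t$ is $\delta_t$, and $S$ is the cyclic shift, $(Sx)_t=x_{t-1}$. An operator $\sum_{|k|\le K}f_kS^k$ is a *filter of reach* $K$. All filters commute. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\tilde O$ hides powers of $\log N$.

### B. Problem Statement

Place the $P$ runs end to end. Let $u\in\mathbb R^N$ be the resulting input, $\mathcal T\ni0$ the set of starting instants, and $d_t$ the cyclic distance from $t$ to $\mathcal T$. Let $\mathcal M_n$ be the set of all $x\in\mathbb R^N$ generated within each run by

$$\xi_{t+1}=\mathbf A\xi_t+\mathbf bu_t,\qquad x_t=\mathbf c^T\xi_t+g_0u_t .$$

The system is real, has at most $n$ states, and is common to all runs. It is otherwise arbitrary, as are the initial states $\xi_\tau$, $\tau\in\mathcal T$. Note that $\mathcal M_n-\mathcal M_n\subset\mathcal M_{2n}$.

*Problem 1:* Given

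1. the input $u$ and the set $\mathcal T$;
2. an order bound $1\le n\le N/6$; and
3. samples $y_t=x_t+\eta_t$, $t\in\Omega$, of an unknown $x\in\mathcal M_n$,

find $\hat x$ whose error over the whole record is proportional to the noise, with $\Omega$ as small as possible.

The target is the response because, without an excitation condition, even a complete record need not determine the transfer function.

### C. Origin of the Square Root

Define the known subspaces

$$E_K=\operatorname{span}_{\mathbb C}\{S^ku,\ S^k\delta_\tau:\ |k|\le K,\ \tau\in\mathcal T\},$$

and let $\Pi_K$ be the orthogonal projector onto $E_K$, which is a real matrix. A filter of reach $M$ maps $E_K$ into $E_{K+M}$, and $E_K=\mathbb C^N$ for $K\ge N/2$.

Let $x\in\mathcal M_n$ and $a(z)=\det(I-z\mathbf A)$. By the Cayley–Hamilton theorem, $a(S)x$ agrees with a combination of $u,\dots,S^nu$ except at the first $n$ instants of each run. Hence

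$$a(S)x\in E_n. \tag{1}$$

We use the scales $K_j=2^{j+1}n$, $j=0,\dots,L$, where $L$ is the first index with $K_L\ge N/6$. Thus $K_L\le N/3$. Define the polytopes

$$\mathcal F_j=\Big\{F=\sum_{|k|<K_j}f_kS^k:\ f_k=f_{-k}\in\mathbb R,\ \ 0\preceq F\preceq I,\ \ f_0\le 2^{-j}\Big\}.$$

Note that $I\in\mathcal F_0$. Since $F^2\preceq F$, every $F\in\mathcal F_j$ satisfies

$$\sum_k f_k^2\le f_0\le 2n/K_j. \tag{2}$$

*Lemma 1 ([14]):* For every nonzero real polynomial $a$ of degree at most $2n$ and every $j$, there is $F_j^\star\in\mathcal F_j$ such that $I-F_j^\star$ is the product of $a(S)$ and a filter of reach $K_j$.

A short proof is included in Appendix A-A.

For a single run, write $x=(I-F_j^\star)x+F_j^\star x$ and $K=K_j$. By (1), the first part lies in a known space of dimension $O(K)$. By (2), each entry of the second is at most $\sqrt{2n/K}\,\|x\|$ in modulus. Therefore

$$\sum_t\ \sup_{0\ne x\in\mathcal M_n}\frac{x_t^2}{\|x\|^2}\le C\Big(K+\frac{nN}{K}\Big),$$

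and the two terms balance at $K=\sqrt{nN}$.

Three obstacles remain. (C.1) This pointwise bound must be turned into a sampling inequality for the whole nonconvex set $\mathcal M_n$, without losing another factor $n$. (C.2) One scale cannot give nearly linear counts for favorable inputs. (C.3) The filter depends on the unknown poles.

## III. CONVEX RELAXATION

### A. Atoms Adapted to the Input

At scale $K=K_j$, let $\varphi_0,\dots,\varphi_{K-2}$ be the convolution of two constant windows of length $K/2$, scaled so that $\sum_k\varphi_k^2=1/K$. Define the bandpass filters

$$\Phi_{j,q}=\sum_k\varphi_ke^{2\pi \mathrm i qk/K}S^k,\qquad q=0,\dots,K-1 .$$

Summing over $q$ cancels the cross terms, so

$$\sum_q\Phi_{j,q}^*\Phi_{j,q}=I,\qquad \|\Phi_{j,q}\delta_t\|^2=1/K_j. \tag{3}$$

The atoms at scale $j$ are filtered inputs and transients that effectively occupy $n$ bands:

$$\mathcal A_j=\Big\{v\in E_{10K_j}\cap\mathbb R^N:\ \|v\|\le1,\ \ \sum_q\|\Phi_{j,q}v\|\le\sqrt n\Big\}.$$

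Using all scales together addresses (C.2). The atomic norm is

$$\|h\|_{\mathcal A}=\min\Big\{\sum_j\alpha_j:\ h=\sum_jv_j,\ \ v_j\in\alpha_j\mathcal A_j,\ \ \alpha_j\ge0\Big\}.$$

It is finite because $E_{10K_L}=\mathbb C^N$. It is computed by a second-order cone program of size polynomial in $N$.

### B. Formulation as a Sequence of Convex Problems

To address (C.3), we fit the filters to a current estimate $\hat x$ by the quadratic programs

$$F_{j+1}\in\operatorname*{argmin}_{F\in\mathcal F_{j+1}}\|(I-\Pi_{3K_j})(I-F)\hat x\|,\qquad 0\le j<L. \tag{4}$$

With $F_0=I$ and $G_j=F_0F_1\cdots F_j$, put

$$R=\sum_{j<L}G_j(I-\Pi_{3K_j})(I-F_{j+1}). \tag{5}$$

Let $\Lambda=C_1\log^2N$, where $C_1$ is a sufficiently large absolute constant.

*Theorem 2:* For every input and every $\hat x\in\mathbb R^N$, the following hold.

a) $\|h\|_{\mathcal A}\le\Lambda\|h\|$ for all $h\in\mathcal M_{2n}$.

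b) $\|h\|_{\mathcal A}\le\Lambda\|h\|+\|Rh\|_{\mathcal A}$ for all $h\in\mathbb R^N$.

c) $\|Rx\|_{\mathcal A}\le(\Lambda/6)\|x-\hat x\|$ for all $x\in\mathcal M_n$.

*Proof:* See Appendix A-A.

By part b), penalizing $\|Rz\|_{\mathcal A}$ controls the atomic norm of the estimation error. By part c), the penalty paid by the true response shrinks as $\hat x$ improves. The next estimate is therefore a solution of

$$\min_{z\in\mathbb R^N}\ \|y-z\|_w^2+\Lambda^{-2}\|Rz\|_{\mathcal A}^2. \tag{6}$$

## IV. RECOVERY ALGORITHM

Define the *score* $s_t$ as the sum of the $n$ largest of the numbers

$$\|\Pi_{11K_j}\Phi_{j,q}\delta_t\|^2,\qquad 0\le j\le L,\quad 0\le q<K_j .$$

There are at most $N$ pairs $(j,q)$, and the top scale gives $s_t\ge n/K_L>0$. The scores depend only on $u$, $\mathcal T$, and $n$.

Fix $0<\epsilon\le1$. Include each instant in $\Omega$ independently, with probability

$$p_t\ge\min(1,\kappa s_t),\qquad \kappa=C_0\,\epsilon^{-2}\log^8N, \tag{7}$$

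where $C_0$ is a sufficiently large absolute constant. Set $w_t=1/p_t$ on $\Omega$ and $w_t=0$ elsewhere.

---

**Algorithm 1:** Recovery of a response from weighted samples.

1: $x^0\leftarrow0$

2: **for** $k=0,1,2,\dots$ **do**

3: &emsp; Fit $F_1,\dots,F_L$ by (4), with $\hat x=x^k$

4: &emsp; Form $R$ by (5)

5: &emsp; $x^{k+1}\leftarrow$ a solution of (6)

6: **end for**

---

Each pass solves $O(\log N)$ convex programs of polynomial size. Only step 5 uses the measurements. No noise level, gain bound, or pole radius is required.

The analysis rests on two lemmas about the convex set

$$\mathcal H=\{h\in\mathbb R^N:\ \|h\|\le1,\ \|h\|_{\mathcal A}\le\Lambda\}.$$

The first addresses (C.1).

*Lemma 3:* Under (7), with probability at least $1-N^{-2}$,

$$\sup_{h\in\mathcal H}\big|\|h\|_w^2-\|h\|^2\big|\le\epsilon/12. \tag{8}$$

Moreover, for each fixed $\eta$, $\ \mathbb E\sup_{h\in\mathcal H}|\langle h,\eta\rangle_w-\langle h,\eta\rangle|\le\epsilon\|\eta\|$.

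*Lemma 4:* Let $w$ be any weights with $\|h\|_w^2\ge\|h\|^2-1/12$ on $\mathcal H$, and let $y=x+\eta$ with $x\in\mathcal M_n$. One pass of Algorithm 1, started at any $\hat x$, returns $x^+$ with

$$x^+-x\in\sigma\mathcal H,\qquad\|x^+-x\|_w\le\sigma,\qquad \sigma=\tfrac12\|\hat x-x\|+8\|\eta\|_w .$$

These lemmas are proved in Appendices A-B and A-C. They lead to the main result.

*Theorem 5:* Let $u$ and $\mathcal T$ be arbitrary, and draw $\Omega$ according to (7). With probability at least $1-N^{-2}$, simultaneously for all $x,x'\in\mathcal M_n$, all $\eta$, and all $k$,

$$\big|\|x-x'\|_w^2-\|x-x'\|^2\big|\le\tfrac{\epsilon}{12}\|x-x'\|^2, \tag{9}$$

and Algorithm 1 applied to $y=x+\eta$ satisfies

$$\|x^k-x\|\le2^{-k}\|x\|+16\|\eta\|_w. \tag{10}$$

With equality in (7), the expected number of samples satisfies

$$\mathbb E|\Omega|\le\kappa\sum_ts_t\le C\kappa\big(\sqrt{nN}+nP\log N\big). \tag{11}$$

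*Proof:* See Appendix A-D.

The weights do not inflate the noise. If $\eta$ is fixed before sampling, then $\mathbb E\|\eta\|_w^2=\|\eta\|^2$. If $\eta$ is chosen afterward, then $\|\eta\|_w\le\sqrt{2N}\|\eta\|_\infty$, by (9) applied to a constant response. Without noise, the iterates converge to $x$ exactly.

The retained samples can also replace the complete record when fitting a model, even if no low-order system generated the data.

*Corollary 6:* Fix any $y\in\mathbb R^N$ and $x^\circ\in\mathcal M_n$. Under (7), with probability at least $0.9$, every $\hat x\in\mathcal M_n$ with $\|y-\hat x\|_w\le\|y-x^\circ\|_w$ satisfies

$$\|y-\hat x\|^2\le(1+C\epsilon)\|y-x^\circ\|^2 .$$

For example, $x^\circ$ may be the best fit to the complete record among models with poles in a given disk, the prior used in [1].

*Remark 7:* With $r$ inputs, include the shifts of all of them in $E_K$. In the proof of Theorem 5 only the rank of $Q_j$ in Appendix A-D changes, and $\sqrt{nN}$ becomes $\sqrt{rnN}$. With several outputs, the same instants serve every channel.

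## V. MULTIPLE RUNS WITH UNIFORMLY MISSING DATA

Suppose now that the experimenter has no control over which samples are lost. Some outputs may then be unrecoverable, such as those at the start of a run. Such instants are few and can be located in advance.

*Theorem 8:* Let $u$ and $\mathcal T$ be arbitrary, let each output be observed independently with probability $p\in(0,1]$, and let $k\ge1$ be an integer. There is a set $\mathcal B$, computed from $u,\mathcal T,n,p,k$ alone, with

$$|\mathcal B|\le C\Big(\frac{k\,nP}{p}\log^8N+\frac{k^2n}{p^2}\log^{17}N\Big), \tag{12}$$

and an estimate $\hat x$, computed by $k$ passes of Algorithm 1 on subrecords, with the following property. With probability at least $1-4k/N^2$, for all $x\in\mathcal M_n$ and all $\eta$,

$$\|\hat x-x\|_{\mathcal B^c}\le2^{-k}\|x\|+32\,p^{-1/2}\|\eta\|_\Omega .$$

*Proof:* See Appendix A-E.

## VI. EXAMPLES

### A. Steps, Multisines, and Random Binary Inputs

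*Proposition 9:*

a) If $u$ satisfies the same homogeneous linear recurrence of order $r$ in every run, then $\sum_ts_t\le C(nP+r)\log N$.

b) If the $u_t$ are independent uniform signs, then $\sum_ts_t\le CnP\log N$ with probability at least $1-1/N$.

*Proof:* See Appendix A-F.

Part a) covers steps and multisines. Part b) is an idealization of the pseudorandom binary input used in [1].

### B. The Swept Sine

*Theorem 10:* Let $P=1$ and $u_t=\cos(\pi t^2/(2N))$. For each $\Gamma\ge1$ there are $c_\Gamma>0$ and $n_\Gamma$ such that the following hold for $n_\Gamma\le n\le N/6$, even if $x\in\mathcal M_n$ is known to come from a stable system initially at rest.

a) Let $\eta_{\max}>0$. Consider a randomized procedure that reads entries of $y$ adaptively. Suppose that, for each fixed $x$ and each fixed $\eta$ with $\|\eta\|\le\eta_{\max}$, it achieves $\|\hat x-x\|\le\Gamma\eta_{\max}$ with probability at least $2/3$. Then, on the data $y=0$, it reads at least $c_\Gamma\sqrt{nN}$ entries on average.

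b) Let each output be observed independently with probability $0<p\le c_\Gamma\sqrt{n/N}$, and fix $\mathcal B$ with $|\mathcal B|\le N/80$. No estimator achieves

$$\|\hat x-x\|_{\mathcal B^c}\le c_\Gamma\|x\|+\Gamma p^{-1/2}\|\eta\|_\Omega$$

with probability at least $2/3$ for every fixed $x$ and $\eta$.

*Proof:* See Appendix A-G.

By Markov's inequality, Theorem 5 meets the requirement in part a) with $\Gamma=33$ after enough passes. Thus the worst-case count for one run is $\sqrt{nN}$, up to logarithms. At $p=c_\Gamma\sqrt{n/N}$, part b) shows that the term $n/p^2$ in (12) is needed.

The term $nP$ in (11) is also needed when every run has length at least $n$. A shift register can produce an arbitrarily large impulse at any of the first $n$ instants of any run. By the argument for part a), each of these instants must be read with probability at least $1/3$.

## VII. CONCLUSION AND FUTURE WORK

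For any known input, about $\sqrt{nN}+nP$ well-chosen output samples determine the response of a system of order $n$ to within the noise level, and convex programming recovers it. The input matters: for large $n$ and one run, a swept sine needs about $\sqrt{nN}$ samples, while a typical random binary input needs about $n$.

The logarithmic factors have not been optimized, so the bounds are informative only for long records. Algorithm 1 returns a completed record, and we make no claim about the cost of fitting a model of order exactly $n$ to noisy data. Missing inputs, and matching bounds for each individual input, are left for future work.

## APPENDIX A
## PROOFS

### A. Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1:* Put $K=K_j$. Let $\{e_i\}$ be a basis of the real polynomials of degree less than $K$ that are divisible by $a$, with orthonormal coefficient vectors. Set

$$f(z)=1-\frac1K\sum_ie_i(z)e_i(1/z).$$

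Bessel's inequality gives $0\le f\le1$ on the unit circle. There are $K-\deg a$ basis elements, so $f_0=(\deg a)/K\le2^{-j}$. Finally, $(1-f)/a$ is a Laurent polynomial with exponents in $(-K,K)$. Take $F_j^\star=f(S)$. ∎

*Proof of Theorem 2:* We use repeatedly that $F$ and $I-F$ are contractions for $F\in\mathcal F_j$, and that $K_0+\dots+K_j<2K_j$.

*Step 1. If $F\in\mathcal F_j$, $v$ is real, and $Fv\in E_{10K_j}$, then $\|Fv\|_{\mathcal A}\le C\|v\|$.*

Put $K=K_j$ and $\hat f(\omega)=\sum_kf_ke^{-\mathrm ik\omega}$. Split the circle into $K$ equal arcs $I_l$ centered at $2\pi l/K$, and let $M_l=\sup_{I_l}|\hat f|$. Then

$$M_l^2\le\frac K{2\pi}\int_{I_l}|\hat f|^2+2\int_{I_l}|\hat f\hat f'|.$$

Parseval's identity and (2) give $\sum_lM_l^2\le(1+4\pi)K\sum_kf_k^2\le Cn$.

The transform of $\varphi$ is a squared Dirichlet kernel times a factor at most $C/K^2$. Hence $|\hat\varphi(\omega)|\le C(1+K|\omega|)^{-2}$ for $|\omega|\le\pi$, and $\sum_q\sup_{I_l}|\hat\varphi(\cdot-2\pi q/K)|\le C$. Let $v_l$ be the part of $v$ whose discrete Fourier frequencies lie in $I_l$. Then

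$$\sum_q\|\Phi_{j,q}Fv\|\le C\sum_lM_l\|v_l\|\le C\sqrt n\,\|v\|.$$

Together with $\|Fv\|\le\|v\|$, this shows $Fv\in C\|v\|\mathcal A_j$.

*Step 2. Let $z=Fv$ with $F\in\mathcal F_j$ and $v$ real. If $a(S)z\in E_{6K_j}$ for some $a$ as in Lemma 1, then $\|z\|_{\mathcal A}\le C\log N\,\|v\|$.*

With $F^\star_{L+1}=0$, we have the telescoping identity

$$z=(I-F_j^\star)z+\sum_{i=j}^LF_j^\star\cdots F_i^\star(I-F_{i+1}^\star)z .$$

The first term equals $F(I-F_j^\star)v$ and lies in $E_{7K_j}$, by Lemma 1. For $i<L$, the $i$th summand lies in $E_{6K_j+2K_i+2K_i}\subset E_{10K_i}$. For $i=L$, membership in $E_{10K_L}$ is automatic. The $i$th summand is $F_i^\star$ applied to a vector of norm at most $\|v\|$. Step 1 therefore applies to all of the at most $L+2$ terms.

*Part a).* Apply Step 2 with $j=0$ and $F=I$, using (1) for order $2n$.

*Part b).* Telescoping gives

$$h-Rh=\sum_{j<L}G_j\Pi_{3K_j}(I-F_{j+1})h+G_Lh .$$

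The term containing $G_j$ lies in $E_{5K_j}$ and is $F_j$ applied to a vector of norm at most $\|h\|$. Step 1 yields $\|h-Rh\|_{\mathcal A}\le C\log N\,\|h\|$.

*Part c).* Take $a$ from (1), and put $z_j=(I-\Pi_{3K_j})(I-F_{j+1})x$. By Lemma 1, $(I-F_{j+1}^\star)x\in E_{3K_j}$. The optimal value in (4) is therefore at most $\|x-\hat x\|$, which gives $\|z_j\|\le2\|x-\hat x\|$. Also,

$$a(S)z_j=(I-F_{j+1})a(S)x-a(S)\Pi_{3K_j}(I-F_{j+1})x\in E_{4K_j}.$$

Thus $a(S)G_jz_j\in E_{6K_j}$, and Step 2 applies to $G_jz_j$. Summing over $j$ gives $\|Rx\|_{\mathcal A}\le C\log^2N\,\|x-\hat x\|$. ∎

### B. Proof of Lemma 3

We use two standard results.

*Dual Sudakov inequality* [19, Sec. 3.3]. For $N$ vectors $b_t$ of Euclidean norm at most one, the set $\{(\Re\langle z,b_t\rangle)_t:\|z\|\le1\}$ is covered by $\exp(C\alpha^{-2}\log N)$ sup-norm balls of radius $\alpha$.

*Dudley's inequality* [20, Th. 8.1.6, integrated]. Suppose a process $X_h$, with $X_0=0$, has subgaussian increments for a metric with covering numbers $\mathcal N(\alpha)$ and diameter $D$. For $k\ge1$,

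$$\big\|\sup_h|X_h|\big\|_{L^k}\le C\Big(\int_0^D\sqrt{\log\mathcal N(\alpha)}\,d\alpha+\sqrt k\,D\Big).$$

*Covering numbers.* Put $|h|_s=\max_t|h_t|/\sqrt{s_t}$. We claim that, in this norm, the unit ball of $\|\cdot\|_{\mathcal A}$ has radius at most $2$ and

$$\log\mathcal N(\alpha)\le C\alpha^{-2}\log^2N,\qquad 0<\alpha\le4. \tag{13}$$

Write $h=\sum_jv_j$ with $v_j\in\alpha_j\mathcal A_j$ and $\sum_j\alpha_j\le1$. For $i=(j,q)$, define the blocks

$$z_i=\Phi_{j,q}v_j,\qquad b_{t,i}=s_t^{-1/2}\,\Pi_{11K_j}\Phi_{j,q}\delta_t .$$

Then $\sum_i\|z_i\|^2\le1$ and $\sum_i\|z_i\|\le\sqrt n$. Since $z_i\in E_{11K_j}$, identity (3) gives $h_t/\sqrt{s_t}=\Re\langle z,b_t\rangle$.

Split $b_t=b_t'+b_t''$, where $b_t'$ keeps the $n$ largest blocks. By the definition of $s_t$, we have $\|b_t'\|=1$, and every block of $b_t''$ has norm at most $n^{-1/2}$. Both pairings with $z$ are thus bounded by one, which proves the radius bound. The dual Sudakov inequality covers the vectors $(\Re\langle z,b_t'\rangle)_t$.

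For $b_t''$ we use Maurey's sampling argument. With probability $\|z_i\|/\sqrt n$, let $Z$ have the single nonzero block $z_i/\|z_i\|$. With the remaining probability, let $Z=0$. The variable $\Re\langle Z,\sqrt n\,b_t''\rangle$ lies in $[-1,1]$ and has mean $\Re\langle z,b_t''\rangle$.

Take $M=\lceil C\alpha^{-2}\log N\rceil$ independent copies. By Hoeffding's inequality and a union bound, there are labels $i_1,\dots,i_M$ and vectors $\zeta_m$ of norm at most one such that, for all $t$,

$$\Big|\Re\langle z,b_t''\rangle-\frac1M\sum_m\Re\langle\zeta_m,\sqrt n\,b''_{t,i_m}\rangle\Big|\le\alpha .$$

There are at most $N^M$ choices of labels. For fixed labels, the average pairs $M^{-1/2}(\zeta_m)_m$ with $M^{-1/2}(\sqrt n\,b''_{t,i_m})_m$. Both vectors have norm at most one, so the dual Sudakov inequality applies again. Combining the covers and rescaling $\alpha$ proves (13).

For $\alpha<1/N$, use instead the volume bound $\log\mathcal N(\alpha)\le N\log(1+4/\alpha)$. It follows that the entropy integral of $\mathcal H$ is at most $C\Lambda\log^2N$. Its diameter is at most $4\Lambda$.

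*Chaining.* Let $\Delta$ be the supremum in (8). Only instants in $U=\{t:p_t<1\}$ contribute, and there $w_ts_t\le1/\kappa$. Conditionally on $\Omega$, consider $X_h=\sum_{t\in U}\varsigma_tw_th_t^2$ with independent uniform signs $\varsigma_t$. For $h,h'\in\mathcal H$,

$$\sum_{t\in U}w_t^2(h_t^2-h_t'^2)^2\le\frac{|h-h'|_s^2}{\kappa}\|h+h'\|_w^2\le\frac{4(1+\Delta)}{\kappa}|h-h'|_s^2 .$$

Symmetrization and Dudley's inequality with $k=2\log N$ give

$$\|\Delta\|_{L^k}\le\gamma\,(1+\|\Delta\|_{L^k})^{1/2},\qquad\gamma=\frac{C\Lambda\log^2N}{\sqrt\kappa}=\frac{CC_1\epsilon}{\sqrt{C_0}} .$$

For large $C_0$, this implies $\|\Delta\|_{L^k}\le2\gamma\le\epsilon/(12e)$. By Markov's inequality, (8) fails with probability at most $e^{-k}=N^{-2}$.

For the second assertion, use the process $\sum_{t\in U}\varsigma_tw_t\eta_th_t$. Its increments are subgaussian at scale $\kappa^{-1/2}\|\eta\|_w|h-h'|_s$. The same two tools bound the expectation by $\gamma\,\mathbb E\|\eta\|_w\le\epsilon\|\eta\|$. ∎

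### C. Proof of Lemma 4

Let $\psi(z)=\Lambda^{-1}\|Rz\|_{\mathcal A}$. For any real $h$, put $\beta=\|h\|+\psi(h)$. Theorem 2b) gives $h\in\beta\mathcal H$. Hence

$$\|h\|_w^2+\tfrac12\psi(h)^2\ge\|h\|^2+\tfrac12\psi(h)^2-\frac{\beta^2}{12}\ge\frac{\beta^2}3-\frac{\beta^2}{12}=\frac{\beta^2}4 .$$

In particular, (6) is coercive and has a solution.

Now take $h=x^+-x$. Comparing the objective at $x^+$ and at $x$ gives

$$\|h\|_w^2+\psi(x^+)^2\le2\langle h,\eta\rangle_w+\psi(x)^2 .$$

Also, $\tfrac12\psi(h)^2\le\psi(x^+)^2+\psi(x)^2$. With $\mu=\max(\beta,\|h\|_w)$, these inequalities yield

$$\mu^2/4\le2\mu\|\eta\|_w+2\psi(x)^2 .$$

Thus $\mu\le8\|\eta\|_w+3\psi(x)$, and Theorem 2c) gives $\mu\le\sigma$. ∎

### D. Proofs of Theorem 5 and Corollary 6

*Proof of Theorem 5:* On the event (8), Theorem 2a) gives (9), and iterating Lemma 4 gives (10).

To bound the scores, let $D_j$ be the coordinate projector onto $\{t:d_t>11K_j\}$. Then

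$$\Pi_{11K_j}=(I-D_j)+Q_j,$$

where $Q_j$ projects onto the span of $D_jS^ku$, $|k|\le11K_j$. In particular, $\operatorname{rank}Q_j\le22K_j+1$.

The quantity $\|(I-D_j)\Phi_{j,q}\delta_t\|^2$ is at most $1/K_j$ and vanishes unless $d_t\le12K_j$. It is therefore at most $13/(2n+d_t)$.

Next put $m_j(t)=\sum_q\|Q_j\Phi_{j,q}\delta_t\|^2$. By (3), each summand is at most $1/K_j$, and $\sum_tm_j(t)=\operatorname{rank}Q_j$. Consequently, for every $K>0$,

$$s_t\le\frac{13n}{2n+d_t}+\frac nK+\sum_{j:\,K_j\le K}m_j(t). \tag{14}$$

Each value of $d_t$ occurs at most $2P$ times, so

$$\sum_ts_t\le CnP\log N+\frac{nN}K+\sum_{j:\,K_j\le K}\operatorname{rank}Q_j. \tag{15}$$

The last sum is at most $46K$. Taking $K=\sqrt{nN}$ proves (11). ∎

*Proof of Corollary 6:* Put $\eta=y-x^\circ$, and let $Y$ be the supremum in the second assertion of Lemma 3. With probability at least $1-\frac1{36}-\frac2{30}>0.9$, we have (8), $\|\eta\|_w^2\le30\|\eta\|^2$, and $Y\le30\epsilon\|\eta\|$.

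For $h=\hat x-x^\circ$, the hypothesis reads $\|h\|_w^2-2\langle h,\eta\rangle_w\le0$. Thus $\|h\|_w\le2\|\eta\|_w$, and (9) gives $\|h\|\le C\|\eta\|$. Since $h\in\|h\|\mathcal H$,

$$\|y-\hat x\|^2-\|\eta\|^2=\|h\|^2-2\langle h,\eta\rangle\le\epsilon\|h\|^2+2Y\|h\|\le C\epsilon\|\eta\|^2 .\qquad∎$$

### E. Proof of Theorem 8

*Step 1. Let $0<\theta\le1$ and $K=\lceil3n/\theta\rceil$. The set $\{t:s_t>\theta\}$ is covered by $\{t:d_t\le14K\}$ and at most $C\theta^{-1}\log N$ intervals of length $K$.*

Cut the record into consecutive blocks of length $K$, the last possibly shorter. Suppose $d_t>14K$ and $s_t>\theta$. The block containing $t$ then has full length, and all its instants are at distance more than $13K$ from $\mathcal T$. By (14), $m_j(t)\ge\theta/(3L+3)$ for some $j$ with $K_j\le K$.

Summing over $q$ gives $m_j(t)=K_j\sum_l\varphi_l^2\|Q_j\delta_{t+l}\|^2$, which is a weighted average. Hence $\|\Pi_{11K}\delta_{t'}\|^2\ge m_j(t)$ for some $t'\in[t,t+K)$. Since $S^lE_{11K}\subset E_{13K}$ for $|l|\le2K$, every $t''$ in the block satisfies

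$$\|\Pi_{13K}\delta_{t''}\|^2\ge\theta/(3L+3).$$

Splitting $\Pi_{13K}$ as in Appendix A-D shows that the sum of $\|\Pi_{13K}\delta_{t''}\|^2$ over $d_{t''}>13K$ is at most $26K+1$. So there are at most $81(L+1)/\theta$ such blocks.

*Step 2. The exceptional set.* Take $\epsilon=1/36$ in (7) and $\theta=p/\kappa$. Let $X_1$ be the whole record. Given $X_i$, join its pieces end to end, starting a new run at every original start and after every gap. The restriction of $x$ belongs to the class $\mathcal M_n$ of this subrecord. Let $B_i$ be its cover from Step 1, and put $X_{i+1}=X_i\setminus B_i$. Define $\mathcal B=B_1\cup\dots\cup B_k$.

Removing $\{d_t\le14K\}$ only trims runs, and each further interval adds at most one run. So $X_i$ has at most $P+Ci\theta^{-1}\log N$ runs, and

$$|B_i|\le CK\big(P+i\theta^{-1}\log N\big).$$

Summing gives (12). If some $X_i$, $i\le k$, has fewer than $\max(N/2,6n)$ instants, we stop and take $\mathcal B$ to be the whole record. In that case (12) still holds with a larger constant.

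*Step 3. The estimate.* On $X_i$, let $w$ equal $1$ on $B_i$, $1/p$ on $\Omega\cap X_{i+1}$, and $0$ elsewhere. These weights come from probabilities that satisfy (7) for the subrecord. Thus (8) holds at all $k$ stages with probability at least $1-4k/N^2$.

Start from the estimate $0$. At stage $i$, perform one pass on $X_i$ from the current estimate. On $B_i$, use that estimate as data, with weight $1$. On $X_{i+1}$, use the measurements, with weights $36^2w_t$. These weights dominate $w$, so Lemma 4 applies.

Let $e_i$ be the norm of the error on $X_i$ before the pass, and put $\nu=p^{-1/2}\|\eta\|_\Omega$. The weighted noise in the data is at most $e_i+36\nu$. With $\sigma=9e_i+288\nu$, the new error $h$ therefore satisfies $h\in\sigma\mathcal H$ and $36^2\sum_{X_{i+1}}w_th_t^2\le\sigma^2$. Since $w=1$ on $B_i$, (8) gives

$$e_{i+1}^2=\|h\|_{X_{i+1}}^2\le\frac{\sigma^2}{36^2}+\frac{\sigma^2}{432}=\frac{\sigma^2}{18^2}.$$

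Thus $e_{i+1}\le e_i/2+16\nu$. The claim follows from $e_1=\|x\|$. ∎

### F. Proof of Proposition 9

*Part a).* Write the recurrence as a polynomial $\gamma$ of degree at most $r$ with $\gamma(0)=1$, so that $\gamma(S)u$ is supported on $\mathcal T+\{0,\dots,r-1\}$. Then $D_jS^k\gamma(S)u=0$ for $-11K_j\le k\le11K_j-r$. Hence $\operatorname{rank}Q_j\le r$. Take $K=N$ in (15).

*Part b).* By the splitting in Appendix A-D, it suffices to show that, for all $t,j,q$,

$$\|Q_j\Phi_{j,q}\delta_t\|^2\le CP\log N/N .$$

Fix a small constant $c_0$. For $K_j>c_0N/(P\log N)$, the bound follows from (3).

For a smaller scale, put $M=22K_j+1$, and let $U$ have columns $S^ku$, $|k|\le11K_j$. The matrix $U^TU-NI$ is Toeplitz, so its norm is at most

$$\sup_\omega|u^TT_\omega u|,\qquad T_\omega=\sum_{0<|k|<M}\cos(k\omega)S^k .$$

The matrix $T_\omega$ has zero diagonal, operator norm at most $2M$, and squared Frobenius norm at most $2MN$. The Hanson–Wright inequality [20, Th. 6.2.1] gives

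$$\Pr(|u^TT_\omega u|>N/8)\le2e^{-cN/M}.$$

By Bernstein's inequality, a trigonometric polynomial of degree less than $M$ attains half its supremum on a uniform grid of $CM$ points. Hence $U^TU\succeq\frac34NI$ with high probability.

The $M$ rows of $U$ centered at a starting instant form a Toeplitz matrix of independent signs. By Hoeffding's inequality and the same grid, its squared norm is at most $CM\log N$ with high probability. For small $c_0$, it follows that

$$U^TD_jU\succeq(\tfrac34N-CPM\log N)I\succeq\tfrac12NI .$$

Therefore $\|Q_jv\|^2\le(2/N)\|U^TD_jv\|^2$ for all $v$.

For $v=\Phi_{j,q}\delta_t$, each of the $M$ entries of $U^TD_jv$ is a sum of independent signs with coefficient norm at most $K_j^{-1/2}$. With high probability its squared modulus is at most $C\log N/K_j$, so $\|Q_jv\|^2\le C\log N/N$.

Only polynomially many events were used. The constants can be chosen so that their total failure probability is at most $1/N$. ∎

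### G. Proof of Theorem 10

Let $\theta>0$ be small in terms of $\Gamma$, and let $c_\theta\le1/4$ be small in terms of $\theta$. Put

$$T=\lfloor c_\theta\sqrt{nN}\rfloor,\qquad H=\lceil N/(\theta^2T)\rceil .$$

For large $n_\Gamma$, we have $\sqrt N\le T\le N/4$, and $T$ exceeds any given constant. Fix an integer $t_0\in[N/2,3N/4]$, and let $W$ be the set of instants with $|t-t_0|\le H$. We construct a response concentrated on $W$.

*Step 1. A compressed pulse.* Let $g_s=u_{t_0-s}$ for $0\le s<T$, and $g_s=0$ otherwise. Let $v$ be the response from rest of the system with impulse response $g$. With $k=t-t_0$,

$$v_t=\frac12\sum_r\cos\frac{\pi(2rk+k^2)}{2N}+\frac12\sum_r\cos\frac{\pi(r^2+(r+k)^2)}{2N},$$

where the sums run over $t_0-T<r\le t_0$ with $r+k\ge0$.

In the second sum, the derivative of the phase divided by $2\pi$ is monotone and lies in $[1/8,7/8]$. That sum is bounded by a constant, by the Kusmin–Landau inequality [21, Th. 2.1]. The first sum is geometric and has modulus at most $N/|k|$. Hence $|v_t|\le CN/|k|$, and

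$$\|v\|_{W^c}\le C\theta\sqrt{NT}. \tag{16}$$

For $0\le k\le N/T$, the first sum equals

$$\frac{\sin(\pi kT/(2N))}{\sin(\pi k/(2N))}\,\cos\frac{\pi(2\bar rk+k^2)}{2N},\qquad\bar r=t_0-\frac{T-1}2 .$$

The ratio, read as $T$ when $k=0$, is at least $2T/\pi$. Between consecutive values of $k$, the argument of the cosine advances by an amount in $[\pi/4,7\pi/8]$. So one of any two consecutive cosines has modulus at least $\sin(\pi/16)$. Therefore

$$|v_t|\ge cT\ \text{ for at least }\frac N{4T}\text{ instants in }[t_0,t_0+N/T]. \tag{17}$$

*Step 2. Reduction to order $n$.* Write $g_s=\Re(e^{\mathrm i(\beta-\omega_0s)}\chi_s)$, where $\beta,\omega_0$ are real and $\chi_s=e^{\mathrm i\pi s^2/(2N)}$ on $[0,T)$, with $\chi_s=0$ elsewhere. Let $M=T\lceil1+\log(1/\theta)\rceil$. Let $\zeta$ be the $M$-periodic sequence equal to $e^{s/T}\chi_s$ on $[0,M)$. Norms of periodic sequences are taken over one period, so $\|\zeta\|\le e\sqrt T$.

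Since $T^2\ge N$, consecutive entries of $\zeta$ within $[0,T)$ differ by at most $CT/N$. A shift by $l\le\theta^2N/T$ thus changes $\zeta$ by a vector of squared norm at most

$$C\big(l+T(lT/N)^2\big)\le C\theta^2T .$$

The moving average of length $m=\lceil\theta^2N/T\rceil$ is therefore within $C\theta\sqrt T$ of $\zeta$.

Averaging multiplies the Fourier coefficient of index $i$, $0<|i|\le M/2$, by a factor of modulus at most $M/(2m|i|)$. Discard from the average all indices with $|i|>D=M/(m\theta)$. The result $\zeta'$ has at most $2D+1$ frequencies and satisfies $\|\zeta-\zeta'\|\le C\theta\sqrt T$.

For $s\ge0$, set $g'_s=\Re(e^{\mathrm i(\beta-\omega_0s)}e^{-s/T}\zeta'_s)$. This is the impulse response of a real system whose poles all have modulus $e^{-1/T}$. Its order is at most

$$4D+2\le4(M/T)\,c_\theta^2\,\theta^{-3}n+2\le n .$$

Moreover,

$$\sum_{s\ge0}(g_s-g_s')^2\le\|\zeta-\zeta'\|^2+\|\zeta'\|^2\sum_{l\ge1}e^{-2lM/T}\le C\theta^2T .$$

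Van der Corput's second derivative test [21, Th. 2.2] gives $\sup_\omega|\sum_{t<N}u_te^{-\mathrm i\omega t}|\le C\sqrt N$. This bounds the norm of convolution with $u$. The response $x$ of $g'$ from rest thus satisfies

$$\|x-v\|\le C\theta\sqrt{NT},\qquad\|x\|\le C\sqrt{NT}. \tag{18}$$

Take $\eta=-x$ outside $W$ and $\eta=0$ on $W$. Then $y=x+\eta$ vanishes outside $W$. By (16)–(18), there are absolute constants $C_2,c_2$ such that, for small $\theta$,

$$\|\eta\|\le C_2\theta\sqrt{NT},\qquad\|x\|\ge c_2\sqrt{NT}.$$

*Part a).* Rescale $x$ and $\eta$ so that $C_2\theta\sqrt{NT}$ becomes $\eta_{\max}$. Choose $\theta$ small enough that $\|x\|>2\Gamma\eta_{\max}$.

Run the procedure on $(x,\eta)$ and on $(0,0)$ with the same internal randomness. Unless the run on zero data reads an instant of $W$, the two estimates coincide, and they cannot both be successful. Hence that run reads $W$ with probability at least $1/3$.

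Varying $t_0$ gives at least $cN/H\ge c\theta^2T$ disjoint windows $W$. Summing over them proves the claim.

*Part b).* There are at least $N/5$ admissible values of $t_0$. By averaging, one of them satisfies

$$|\mathcal B\cap[t_0,t_0+N/T]|\le10|\mathcal B|/T\le N/(8T).$$

For this value, (17) and (18) give $\|x\|_{\mathcal B^c}\ge c\sqrt{NT}$.

For small $c_\Gamma$, the set $\Omega$ meets $W$ with probability at most $p(2H+1)\le1/10$. Also, $p^{-1/2}\|\eta\|_\Omega\le4\|\eta\|$ except with probability $1/16$. Suppose an estimator with the stated guarantee exists. With positive probability, $\Omega$ misses $W$, the noise bound holds, and the estimator succeeds on both $(0,0)$ and $(x,\eta)$.

The observed data are then zero in both cases. Success on $(0,0)$ forces $\hat x=0$ on $\mathcal B^c$, so success on $(x,\eta)$ implies

$$c\sqrt{NT}\le\|x\|_{\mathcal B^c}\le C(c_\Gamma+\Gamma\theta)\sqrt{NT}.$$

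This is false for small $\theta$ and $c_\Gamma$. ∎
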